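# The Betti Numbers of Exit Sets: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exit set of a set $S\subseteq\mathbb R^n$ under a system of ordinary differential equations consists of the points of $S$ from which the flow leaves $S$ at once. We ask how complicated its topology can be. Suppose that the vector field is polynomial, that $S$ is described by $s$ polynomials, and that all degrees are at most $d\ge2$. We prove that the $k$-th Betti number of the exit set is at most $(snd)^{O(n(k+1))}$. In particular there are at most $(snd)^{O(n)}$ connected components, whereas known estimates give an exponent of order $n^2$. The factor $k+1$ cannot be removed: for every $k\le(n-3)/2$ we give an example with $s=2$ whose $k$-th Betti number is at least $\frac14d^{\,n(k+1)/4}$. Even the exit set of a half-space can have total Betti number $d^{\,\Omega(n^2)}$, so exit sets obey no bound of Thom–Milnor type. The exit sets in these examples are not closed.

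## 1 Introduction

Exit sets play two roles in the study of ordinary differential equations (ODEs). In topological dynamics, the homology of a suitable set relative to its exit set detects trajectories that stay in the set forever [Conley, 1978]. In formal verification, exit sets collect the counterexamples to invariance. Ghorbal and Sogokon [2020] showed that $S$ is positively invariant precisely when the exit set of $S$ and the backward exit set of its complement are both empty, and they based the decision procedure **ESE** on this fact.

For polynomial ODEs and semi-algebraic $S$, the exit set is semi-algebraic. The Betti numbers of $S$ are at most $(sd)^{O(n)}$, and it is natural to ask whether the exit set is equally tame. The difficulty is that a trajectory can touch the boundary of $S$ to an order exponential in $n$. The usual description of the exit set then involves exponentially many Lie derivatives, of exponential degree. Known results applied to this description bound each Betti number, including the number of components, by $s^{2n}(nd)^{O(n^2)}$.

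**Contributions.** This article shows that the exponent for the $k$-th Betti number is of order $n(k+1)$. The upper bound holds for all $k$, with no smoothness, genericity or closedness assumptions. The lower bound matches it, up to a constant factor in the exponent, when $k\le(n-3)/2$, $d\ge n$ and $2\le s\le d$.

Section 3 gives the lower bound (Theorem 5). It uses an explicit triangular system whose exit sets retract onto joins of large finite sets.

Section 4 gives the upper bound (Theorem 8), which also covers inward sets and Boolean combinations of all these sets. We first show that a locus of arbitrarily high contact can be recovered from a limit of varieties involving only $n+1$ Lie derivatives. We then apply Morse theory to a minimum taken over this limit.

Section 5 compares the two bounds and draws consequences for invariance checking and for Conley's relative homology.

## 2 Preliminaries

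Throughout, $x'=f(x)$ is a system of polynomial ODEs on $\mathbb R^n$ with local flow $\varphi(t,x)$, and $p_1,\dots,p_s$ are real polynomials. All these polynomials have degree at most $d$, where $d\ge2$. A set is *described by* $p_1,\dots,p_s$ if it is a Boolean combination of sign conditions on them. We write $b_k$ for the dimension of the $k$-th singular homology group over an arbitrary fixed field. All constants in $O(\cdot)$ are absolute.

**Definition 1 (Inward and exit sets).** For $S\subseteq\mathbb R^n$,
$$\mathrm{In}_f(S)=\{x\mid\exists\,t_0>0.\ \forall\,t\in(0,t_0).\ \varphi(t,x)\in S\},\qquad \mathrm{Exit}_f(S)=S\setminus\mathrm{In}_f(S).$$

Let $p^{(j)}$ be the $j$-th Lie derivative of $p$ along $f$. The *contact order* $\mathrm{mult}_x(p)$ is the least $j\ge0$ with $p^{(j)}(x)\ne0$, or $\infty$ if there is none. It is the order of vanishing of the analytic function $p(\varphi(t,x))$ at $t=0$. At an equilibrium it equals $0$ or $\infty$.

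**Theorem 2 [Gabrielov, 1999].** *Suppose $\deg f\le d$ and $\deg p\le e$, where $e\ge n$. If $f(x)\neq0$ and $\mathrm{mult}_x(p)$ is finite, then*
$$\mathrm{mult}_x(p)\le 2^{2n-1}\sum_{i=1}^n\bigl(e+(i-1)(d-1)\bigr)^{2n}.$$

Every finite contact order of a $p_i$ is therefore smaller than
$$M=n(4nd)^{2n}.$$
Hence the exit set of a set described by $p_1,\dots,p_s$ is described by $sM$ Lie derivatives of degree at most $Md$. A set described by $\sigma$ polynomials of degree at most $\delta$ has total Betti number $O(\sigma^2\delta)^n$ [Gabrielov and Vorobjov, 2005]. This yields the estimate quoted in the introduction.

**Definition 3 (Contact cells).** A *contact cell* is a connected component of a level set of the map $x\mapsto(\mathrm{mult}_x(p_1),\dots,\mathrm{mult}_x(p_s))$.

For $0\le\mu\le sM$, put
$$\nu(x)=\sum_{i=1}^s\min\{\mathrm{mult}_x(p_i),M\},\qquad Z_\mu=\{x\in\mathbb R^n\mid\nu(x)=\mu\}.$$

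**Lemma 4.** *The sets $\{\nu\ge\mu\}$ are closed and semi-algebraic, and the contact cells are the connected components of the sets $Z_\mu$. If $S$ is described by $p_1,\dots,p_s$, then $S$, $\mathrm{In}_{\pm f}(S)$ and $\mathrm{Exit}_{\pm f}(S)$ are unions of contact cells.*

*Proof.* Each summand of $\nu$ is semi-algebraic and upper semi-continuous. On $Z_\mu$ the sum is constant, so each summand is also lower semi-continuous there, and hence locally constant. By the choice of $M$, the summands determine the contact orders. This proves the first assertion.

On a contact cell, either all Lie derivatives of $p_i$ vanish, or the first non-vanishing one has constant index and therefore constant sign. The signs of $p_i(\varphi(t,x))$ for $t=0$, for small $t>0$ and for small $t<0$ thus depend only on the cell of $x$. ∎

## 3 Bounding Betti Numbers From Below Through Joins

Let $m\ge1$ and identify $\mathbb R^{2m+1}$ with $\mathbb R\times\mathbb C^m$. Consider the following system of degree $d$:
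$$x_0'=\operatorname{Re}(z_1^d),\qquad z_1'=z_2^d,\quad\dots,\quad z_{m-1}'=z_m^d,\qquad z_m'=0. \tag{1}$$
For $0\le k\le m-1$, let
$$S_k=\{x_0<0\}\cup\{x_0^2+|z_1|^2+\dots+|z_{m-k-1}|^2=0\}.$$
This set is described by two polynomials of degree at most $2$. The set $S_{m-1}$ is the half-space $x_0\le0$.

**Theorem 5.** *For the system (1) and $0\le k\le m-1$,*
$$b_k(\mathrm{Exit}_f(S_k))\ \ge\ \prod_{j=m-k}^{m}(d^j-1)\ \ge\ \tfrac14\,d^{(k+1)(m+1)/2}.$$

*Proof.* Write $E=\mathrm{Exit}_f(S_k)$. No point of the open set $x_0<0$ lies in $E$, and neither does the origin, which is an equilibrium.

Take any other point of $S_k$, and let $z_j$ be its first non-zero coordinate, so that $j\ge m-k$. We integrate (1) successively for $z_{j-1},\dots,z_1,x_0$, all of which start at $0$. Each integration raises the leading coefficient to the $d$-th power and divides it by a positive integer, and the last one also takes the real part. Hence
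$$x_0(t)=\kappa\operatorname{Re}\bigl(z_j^{d^j}\bigr)\,t^e+O(t^{e+1})$$
for some $\kappa>0$ and $e\ge1$. The point lies in $E$ if $\operatorname{Re}(z_j^{d^j})>0$, and lies outside $E$ if $\operatorname{Re}(z_j^{d^j})<0$.

Let $J$ be the set of points of $S_k$ with $x_0=0$ and $z_j=\lambda_j\omega_j$ for $m-k\le j\le m$, where $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $\omega_j^{d^j}=1$. The criterion above gives $J\subseteq E$. The space $J$ is the join of $k+1$ finite sets of sizes $d^{m-k},\dots,d^m$. It is therefore homotopy equivalent to a wedge of $\prod_j(d^j-1)$ spheres of dimension $k$.

We show that $J$ is a retract of $E$. For $\zeta=re^{i\theta}$, put
$$\rho_j(\zeta)=\tfrac r2\bigl(1+\cos(d^j\theta)\bigr)\,\omega,$$
where $\omega$ is a $d^j$-th root of unity nearest to $\zeta$. The scalar factor vanishes wherever $\omega$ is ambiguous, so $\rho_j$ is well defined and continuous.

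Every point of $E$ has a coordinate $z_j\neq0$ with $\operatorname{Re}(z_j^{d^j})\ge0$, and then $\rho_j(z_j)\ne0$. Replacing each $z_j$ by $\rho_j(z_j)/\sum_i|\rho_i(z_i)|$ thus defines a continuous map $E\to J$ that fixes $J$. This gives the first inequality.

The second follows from $\prod_{j\ge1}(1-2^{-j})>\frac14$ and $\sum_{j=m-k}^m j\ge(k+1)(m+1)/2$. ∎

**Example 6.** For $m=4$, the exit set of a half-space in $\mathbb R^9$ has third Betti number at least $(d-1)(d^2-1)(d^3-1)(d^4-1)$. This grows like $d^{10}$. By contrast, subsets of $\mathbb R^9$ described by a bounded number of polynomials of degree $O(d)$ have Betti numbers $O(d^9)$.

**Remark 7.** The exit sets in Theorem 5 are not closed, since they accumulate at the origin. High-order contact is also essential. If all finite contact orders are at most $n$, then $n$ Lie derivatives of each $p_i$ suffice, and the total Betti number is $(snd)^{O(n)}$.

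## 4 Bounding Betti Numbers From Above Through Degeneration

**Theorem 8.** *There is an absolute constant $C$ such that, for every union $X$ of contact cells and every $k\ge0$,*
$$b_k(X)\le(snd)^{Cn(k+1)}.$$
*In particular, this bound holds for $\mathrm{Exit}_f(S)$ and $\mathrm{In}_f(S)$ whenever $S$ is described by $p_1,\dots,p_s$.*

The proof occupies the rest of this section.

### 4.1 Recovering Contact Loci From Few Derivatives

Fix $\mu\in\{0,\dots,sM\}$ and put $N=n+2$. We use complex variables $u=(\xi,\tau,w)\in\mathbb C^n\times\mathbb C\times\mathbb C$ and set
$$D=\sum_{i=1}^nf_i(\xi)\frac{\partial}{\partial\xi_i}+\frac{\partial}{\partial\tau},\qquad P=\prod_{i=1}^s\bigl(p_i(\xi)+\tau^M\bigr),\qquad q=wP-\tau^\mu.$$
Let $c_j(\xi)=(D^jP)(\xi,0)/j!$. For real $x$, the series
$$\sum_jc_j(x)t^j=\prod_i\bigl(p_i(\varphi(t,x))+t^M\bigr)$$
vanishes to order exactly $\nu(x)$. Define
$$G_\mu=\{u\in\mathbb C^N\mid\tau=q=Dq=\dots=D^\mu q=0\}.$$
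On $\tau=0$ these equations read $wc_j=0$ for $j<\mu$ and $wc_\mu=1$. So for $x\in\mathbb R^n$,
$$(x,\tau,w)\in G_\mu\iff x\in Z_\mu,\quad\tau=0,\quad w=1/c_\mu(x). \tag{2}$$

For $\varepsilon\ne0$, define
$$b=\tau/\varepsilon,\qquad a_j=D^jq/\varepsilon^{\mu+1-j}\quad(0\le j\le\mu),\qquad a_j=0\quad(j>\mu).$$
Let $\Gamma_{\mu,\varepsilon}\subseteq\mathbb C^N\times\mathbb C^{N+1}$ be the graph of $u\mapsto(b,a_0,\dots,a_{N-1})$. However large $\mu$ is, this graph involves at most $N-1$ derivatives of $q$.

**Lemma 9.** *There is a complex algebraic set $Y_\mu\subseteq\mathbb C^{2N+1}$, empty or of pure dimension $N$, with a dense Zariski-open subset $Y_\mu^\circ$ of smooth points, such that:*

1. *$G_\mu\times\{0\}\subseteq Y_\mu\subseteq G_\mu\times\mathbb C^{N+1}$.*
2. *Around each point of $Y_\mu^\circ$ there is a holomorphic chart $\psi_0$, defined on a ball, which is the uniform limit as $\varepsilon\to0$ of holomorphic maps $\psi_\varepsilon$ from that ball into $\Gamma_{\mu,\varepsilon}$.*

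*Proof.* We first use all the derivatives. Treat $\varepsilon$ as a variable and consider the domain
$$R=\mathbb C[\varepsilon,u,b,a_0,\dots,a_\mu]\subseteq\mathbb C[\varepsilon,\varepsilon^{-1},u].$$
It is the coordinate ring of the closure $B$ of the graph of $(\varepsilon,u)\mapsto(b,a_0,\dots,a_\mu)$. The variety $B$ is irreducible of dimension $N+1$, so its fibre $B_0$ over $\varepsilon=0$ is empty or of pure dimension $N$.

The relations $\tau=\varepsilon b$ and $D^jq=\varepsilon^{\mu+1-j}a_j$ show that $u\in G_\mu$ on $B_0$. Conversely, if $u\in G_\mu$ then $(\varepsilon,u,0)\in B$ for every $\varepsilon\neq0$, and hence also for $\varepsilon=0$. Thus
$$G_\mu\times\{0\}\subseteq B_0\subseteq G_\mu\times\mathbb C^{\mu+2}. \tag{3}$$

Let $L$ be the function field of an irreducible component of $B_0$. Let $L_j$ be the subfield generated over $\mathbb C$ by $u,b,a_0,\dots,a_{j-1}$. We claim that $L_N$ has transcendence degree $N$. If $\mu<N$ then $L_N=L$, so assume $\mu\ge N$.

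The derivation $\partial=\varepsilon D$ preserves $R$. Indeed, it maps the coordinates of $u$ into $\varepsilon R$, and
$$\partial\varepsilon=0,\qquad\partial b=1,\qquad\partial a_j=a_{j+1}\ \ (j<\mu),\qquad\partial a_\mu=D^{\mu+1}q.$$
In a Noetherian $\mathbb Q$-algebra, a derivation that preserves an ideal also preserves its minimal primes [Seidenberg, 1967]. Applying this to $\varepsilon R$ shows that $\partial$ acts on $L$. There it kills $u$, and $\partial L_j\subseteq L_{j+1}$ for $j\le\mu$.

If $a_0,\dots,a_{N-1}$ are algebraically independent over $L_0$, the claim holds. Otherwise some $a_j$ with $j<N$ is algebraic over $L_j$. Differentiating its minimal equation gives $\partial a_j\in L_{j+1}$. Then $L_{j+1}$ is closed under $\partial$, so it contains every $a_i$ and equals $L$. The claim follows in this case too.

Let $B'$ be the closure of $\bigcup_{\varepsilon\ne0}\{\varepsilon\}\times\Gamma_{\mu,\varepsilon}$. Its fibre $B_0'$ is likewise empty or of pure dimension $N$. Forgetting the coordinates $a_j$ with $j\ge N$, or appending zeros if $\mu<N-1$, maps $B$ into $B'$. By the claim, each component of $B_0$ is mapped onto a dense subset of a component of $B_0'$. Let $Y_\mu$ be the union of the components obtained in this way. Property 1 follows from (3).

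For property 2, take the normalization of $B'$, which is finite over $B'$ and smooth in codimension one. Each component of $Y_\mu$ is the image of a divisor in it. At a general point of that divisor there are local coordinates $(v,\sigma)$ with $\varepsilon=\sigma^e$ for some $e\ge1$, and $\{\sigma=0\}$ maps biholomorphically onto a smooth open piece of $Y_\mu$. Let $\psi_\varepsilon(v)$ be the image of $(v,\varepsilon^{1/e})$, for any choice of the root. The images of such general points contain a dense Zariski-open subset of $Y_\mu$. ∎

The limit $B_0'$ may have other components, and we know no equations of low degree that separate $Y_\mu$ from them. The argument below uses only the two properties in Lemma 9. From now on, $Y$ and $Y^\circ$ denote the *disjoint* unions of the $Y_\mu$ and of the $Y_\mu^\circ$.

### 4.2 Enclosing a Union of Contact Cells

Let $X$ be a union of contact cells. Since $X$ is semi-algebraic, there are a compact set $K$ and an open set $U$ such that $K\subseteq X\subseteq U$ and both inclusions are homotopy equivalences. To obtain them, triangulate $\mathbb R^n\cup\{\infty\}$ compatibly with $X$ and $\infty$, and subdivide barycentrically. Take the barycentres of the open simplices contained in $X$. Let $K$ be the full subcomplex they span and $U$ the union of their open stars. The linear deformation of $U$ onto $K$ preserves $X$.

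**Lemma 10.** *For each $\mu$ there are a real quadratic polynomial $h^0_\mu$ on $\mathbb R^n\times\mathbb C^{2N+1}$ and a compact set $Q_\mu\subseteq U\times Y_\mu$ such that:*

1. *Every point of $Q_\mu$ at which $h^0_\mu<3$ is interior to $Q_\mu$ in $\mathbb R^n\times Y_\mu$.*
2. *For every $x\in K$ there are $\mu$ and $y$ with $(x,y)\in Q_\mu$ and $h^0_\mu(x,y)<1$.*

*Proof.* Let $T_\mu$ denote the projection of $Q_\mu\cap\{h^0_\mu<1\}$ to $\mathbb R^n$, which is open by property 1. We proceed by downward induction on $\mu$, arranging that the sets $T_{\mu'}$ with $\mu'\ge\mu$ cover $K\cap\{\nu\ge\mu\}$.

By Lemma 4 and the inductive hypothesis,
$$K_\mu=(K\cap\{\nu\ge\mu\})\setminus\bigcup_{\mu'>\mu}T_{\mu'}$$
is a compact subset of $X\cap Z_\mu$. For $x\in K_\mu$, the point $y(x)=(x,0,1/c_\mu(x),0,\dots,0)$ lies in $Y_\mu$, by (2) and Lemma 9. Choose $\eta>0$ with $\eta|y(x)|^2<1$ on $K_\mu$. Put
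$$h^0_\mu(x,y)=A|x-\xi|^2+\eta|y|^2,$$
where $\xi$ consists of the first $n$ coordinates of $y$.

As $A\to\infty$, the compact subsets $\{h^0_\mu\le3\}$ of $\mathbb R^n\times Y_\mu$ decrease to the set $\{\xi=x,\ \eta|y|^2\le3\}$. On this limit set we have $x\in Z_\mu$, again by (2) and Lemma 9. Since $X\cap Z_\mu$ is open and closed in $Z_\mu$, the limit set splits into two compact parts, according to whether $x\in X$ or $x\notin X$.

Choose disjoint open neighbourhoods $O\subseteq U\times Y_\mu$ and $O'$ of these respective parts. Take $A$ so large that $\{h^0_\mu\le3\}\subseteq O\cup O'$. Then $Q_\mu=\{h^0_\mu\le3\}\cap O$ is compact and satisfies property 1, and $K_\mu\subseteq T_\mu$. ∎

### 4.3 Morse Theory for a Minimum Over $Y$

For $y\in Y$, let $\Lambda_y$ be the linear span of the tangent cone of $Y$ at $y$. This cone, formed by limits of secant directions, is a complex cone of dimension $N$ [Chirka, 1989, §8]. Hence $\Lambda_y$ has real dimension at least $2N$.

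Suppose that a smooth real function, restricted to $Y$, has a local minimum at $y$. Its differential is non-negative on the tangent cone, which is symmetric about the origin. The differential therefore vanishes on $\Lambda_y$. A minimum at a singular point thus imposes at least as many conditions as a minimum at a smooth point. This is the reason for working over $\mathbb C$.

Let $\mathcal H$ be the space of tuples $h=(h_\mu)$ of real polynomials of degree at most $3(n+2)$ on $\mathbb R^n\times\mathbb C^{2N+1}$. We regard $h$ as a function on $\mathbb R^n\times Y$. The degree is large enough to prescribe the $2$-jets of $h$ at any $n+2$ distinct points.

For $j\le n$, a *$j$-configuration* consists of a point $x\in\mathbb R^n$, distinct points $y_0,\dots,y_j\in Y$, and weights $\lambda_0,\dots,\lambda_j>0$ with sum $1$. It is *critical* for $h$ if
$$h(x,y_0)=\dots=h(x,y_j),\qquad\sum_i\lambda_i\nabla_xh(x,y_i)=0,\qquad d_yh(x,y_i)|_{\Lambda_{y_i}}=0\ \text{ for all }i. \tag{4}$$
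When all $y_i$ lie in $Y^\circ$, this says that the configuration is a critical point of the function
$$H=\sum_i\lambda_ih(x,y_i).$$

**Lemma 11.** *For $h$ in a dense subset of $\mathcal H$ there are finitely many critical configurations, and each has the following properties:*

1. *All $y_i$ lie in $Y^\circ$.*
2. *No other local minimum of $h(x,\cdot)$ on $Y$ has the value $h(x,y_0)$.*
3. *Each $y_i$ is a non-degenerate critical point of $h(x,\cdot)$.*
4. *The configuration is a non-degenerate critical point of $H$.*

*Proof.* The $j$-configurations form a semi-algebraic set of dimension
$$e_j=n+j+2N(j+1).$$
For a fixed configuration, (4) imposes at least $e_j$ independent linear conditions on $h$. The spaces $\Lambda_y$ depend semi-algebraically on $y$. So the pairs consisting of $h$ and a critical configuration form a semi-algebraic set of dimension at most $\dim\mathcal H$.

The failure of any of the first three properties lowers this dimension:

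- For property 1, the set $Y\setminus Y^\circ$ has real dimension less than $2N$.
- For property 2, a further point contributes $2N$ parameters and at least $2N+1$ independent conditions.
- For property 3, degeneracy is a proper algebraic condition on second derivatives, which (4) leaves free.

These failures are therefore confined to a subset of $\mathcal H$ of measure zero.

On configurations in $Y^\circ$, the independence of the conditions (4) means that $h\mapsto dH$ is surjective at each configuration. Parametric transversality gives property 4 for almost every $h$. The critical configurations then form a discrete semi-algebraic set, which is finite. ∎

Fix such an $h$ with $|h_\mu-h_\mu^0|<\frac12$ on $Q_\mu$ for every $\mu$.

We use the following form of the Morse inequalities [see Corvellec, 1995; Agrachev et al., 1997]. Let $g$ be locally Lipschitz on an open subset of $\mathbb R^n$, with finitely many critical points in the sense of Clarke. Suppose that near each of them, in suitable topological coordinates, $g$ is a constant plus a non-degenerate quadratic form. If $r$ is not a critical value and $\{g\le r\}$ is compact, then $b_k(\{g\le r\})$ is at most the number of critical points of index $k$.

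**Lemma 12.** *The number $b_k(X)$ is at most the number of critical $j$-configurations with $j\le k$.*

*Proof.* Let $Q$ be the disjoint union of the $Q_\mu$, and put
$$g(x)=\min\{h(x,y)\mid(x,y)\in Q\},$$
with $\min\emptyset=\infty$. For $\frac32<r<\frac52$ the set $\{g\le r\}$ is compact, and Lemma 10 gives $K\subseteq\{g\le r\}\subseteq U$. Since $K\subseteq U$ is a homotopy equivalence,
$$b_k(X)=b_k(K)\le b_k(\{g\le r\}).$$

If $g(x)<\frac52$, then $(x,y)$ is interior to $Q$ for every minimizer $y$. Every minimizer is therefore a local minimum of $h(x,\cdot)$ on $Y$. Near $x$, the function $g$ is the minimum of $h(\cdot,y)$ as $y$ ranges over a fixed compact neighbourhood of the minimizers. So $\{g<\frac52\}$ is open and $g$ is locally Lipschitz on it. The Clarke gradient of $g$ at $x$ is the convex hull of the vectors $\nabla_xh(x,y)$ at the minimizers.

Let $x$ be a critical point of $g$ in this open set. By Carathéodory's theorem, it belongs to a critical $j$-configuration whose points $y_i$ are minimizers. In particular there are finitely many critical points. It remains to put $g$ in quadratic form near $x$, with index at least $j$.

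By Lemma 11, the $y_i$ are the only minimizers, and they are smooth and non-degenerate. The implicit function theorem gives smooth functions $g_i$ with $g=\min\{g_0,\dots,g_j\}$ near $x$.

Eliminating the $y_i$ from $H$ shows that $(x,\lambda)$ is a non-degenerate critical point of $\sum_i\lambda_ig_i$ as a function of both arguments. Now fix $\lambda$ and put $F=\sum_i\lambda_ig_i$, so that $dF(x)=0$. Non-degeneracy says that the functions $\alpha_i=g_i-g_0$, for $1\le i\le j$, have independent differentials at $x$, and that the Hessian of $F$ is non-degenerate on their common kernel.

Complete $\alpha$ to local coordinates $(\alpha,\beta)$ centred at $x$. Then
$$g=F(\alpha,\beta)-\ell(\alpha),\qquad\ell(\alpha)=\sum_{i\ge1}\lambda_i\alpha_i-\min\{0,\alpha_1,\dots,\alpha_j\}.$$
The function $\ell$ is positively homogeneous. It is positive for $\alpha\ne0$, because all the weights are positive. Since $dF$ is small near the origin, $F(0,\beta)-g(\alpha,\beta)$ increases strictly from $0$ along each ray in $\alpha$.

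Rescale $\alpha$ along each ray to the vector $\tilde\alpha$ with $|\tilde\alpha|^2=F(0,\beta)-g(\alpha,\beta)$. This change of coordinates is continuous and injective, hence a local homeomorphism, and it gives
$$g=F(0,\beta)-|\tilde\alpha|^2.$$
The Morse lemma for $F(0,\cdot)$ yields the required form, with index at least $j$. The Morse inequality for a non-critical $r$ completes the proof. ∎

### 4.4 Counting Critical Configurations

**Lemma 13.** *There are at most $(snd)^{O(n(j+1))}$ critical $j$-configurations.*

*Proof.* Fix indices $\mu_0,\dots,\mu_j$, which can be done in $(sM+1)^{j+1}$ ways. The critical configurations with $y_i\in Y_{\mu_i}$ are finitely many non-degenerate critical points of $H$, with all $y_i$ in $Y^\circ$.

The maps $\psi_\varepsilon$ of Lemma 9 converge with all derivatives on smaller balls. For small $\varepsilon$ they are therefore charts of the graphs $\Gamma_{\mu_i,\varepsilon}$. Consequently, for one sufficiently small $\varepsilon\neq0$, our critical points persist as distinct non-degenerate critical points of $H$ with $y_i$ ranging over $\Gamma_{\mu_i,\varepsilon}$. We count the latter.

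Each graph is parametrized by $u=(\xi,\tau,w)$. Its coordinate functions and their first partial derivatives arise from $\tau$ and $q$ by at most $N$ differentiations, apart from the coordinates of $u$ itself. Their degree in $\xi$ is at most $(s+N)d$, and their degree in $w$ is at most $1$. The only large powers of $\tau$ that occur are $\tau^{lM-i}$ and $\tau^{\mu-i}$, with $1\le l\le s$ and $0\le i\le N$. These functions are thus polynomials of degree $O(snd)$ in $u$ and
$$\theta=\tau^{M-N},\qquad\theta'=\tau^{\max\{\mu-N,\,0\}}.$$

For each of the $j+1$ points, adjoin the real and imaginary parts of $\theta$ and $\theta'$ as new unknowns. By the chain rule, the critical point equations become $e_j$ real equations of degree $(snd)^{O(1)}$. The definitions of the new unknowns add $4(j+1)$ equations of degree at most $sM$.

Non-degenerate critical points are non-singular solutions of this square system. By Bézout's theorem there are at most
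$$(sM)^{4(j+1)}(snd)^{O(e_j)}$$
of them. The lemma follows, since $e_j=O(n(j+1))$ and $sM=(snd)^{O(n)}$. ∎

*Proof of Theorem 8.* Sum the bound of Lemma 13 over $j\le\min\{k,n\}$ and apply Lemma 12. The last assertion follows from Lemma 4. ∎

## 5 Consequences for Exit Sets

Let $\beta_k(n,d)$ be the maximum of $b_k(\mathrm{Exit}_f(S))$ over polynomial vector fields on $\mathbb R^n$ of degree at most $d$ and sets $S$ described by at most $d$ polynomials of degree at most $d$.

**Theorem 14.** *If $d\ge n\ge3$ and $0\le k\le(n-3)/2$, then*
$$\tfrac14\,d^{\,n(k+1)/4}\le\beta_k(n,d)\le d^{\,3Cn(k+1)}.$$
*The lower bound holds for every $d\ge2$ and uses two polynomials. Moreover, for all $n\ge3$ and $d\ge2$, there is a vector field of degree $d$ for which the exit set of a half-space has total Betti number at least $\frac14d^{\,n(n-2)/8}$.*

*Proof.* The upper bound is Theorem 8 with $snd\le d^3$. For the lower bounds, apply Theorem 5 with $m=\lfloor(n-1)/2\rfloor$, adding a coordinate with zero dynamics when $n$ is even. We have $m+1\ge n/2$. The half-space is the case $k=m-1$. ∎

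**Proposition 15.** *There is a set of at most $(snd)^{Cn}$ points, depending only on $f$ and $p_1,\dots,p_s$, with the following property. A set $S$ described by $p_1,\dots,p_s$ is positively invariant if and only if none of these points lies in $\mathrm{Exit}_f(S)\cup\mathrm{Exit}_{-f}(S^c)$.*

*Proof.* Each $Z_\mu$ is a union of contact cells. By Theorem 8 with $k=0$ and Lemma 4, there are at most $(sM+1)(snd)^{O(n)}=(snd)^{O(n)}$ contact cells, and we take $C$ large enough to cover this count. Choose one point in each cell. The two exit sets are unions of cells, and $S$ is positively invariant exactly when both are empty [Ghorbal and Sogokon, 2020]. ∎

This is an existence statement. We make no claim about the cost of finding the points.

**Proposition 16.** *If $S$ is described by $p_1,\dots,p_s$ and $k\ge1$, then $H_k(S,\mathrm{Exit}_f(S))$ has dimension at most $(snd)^{O(nk)}$.*

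*Proof.* By the long exact sequence of the pair, the dimension is at most $b_k(S)+b_{k-1}(\mathrm{Exit}_f(S))$. The first term is $O(s^2d)^n$, and Theorem 8 bounds the second. ∎

When $S$ is an isolating block, these groups form the homology Conley index.

**Remark 17.** Ghorbal and Sogokon [2020] replace Lie derivatives by remainders in order to lower the degrees in their formulas. Theorem 14 limits what any such simplification can achieve in the worst case. If $\sigma$ polynomials of degree at most $\delta$ describe the exit set of the half-space above, then the bound $O(\sigma^2\delta)^n$ forces $\sigma^2\delta=\Omega(d^{(n-2)/8})$.

## 6 Related Work

Inward sets were shown to be semi-algebraic by Liu et al. [2011]. Ghorbal and Sogokon [2020, §4.3] bound the number and degrees of the basic pieces of an exit set in terms of the length of a chain of ideals, for which Novikov and Yakovenko [1999] give a doubly exponential estimate. The exit set criterion has since been derived within differential dynamic logic [arXiv:2612.13161]. We know of no earlier study of the worst-case Betti numbers of these sets.

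The closest precedent for Lemma 9 is the work of Gabrielov [1999], developed by Binyamini [2016]. They control arbitrarily high contact orders through deformations of the first few Lie derivatives. Their results concern the size of contact orders, whereas Theorem 8 concerns the real topology of the sets on which those orders are constant. The variety $B$ is a weighted form of deformation to the normal cone [Fulton, 1984]. The stabilization of transcendence degree used in Lemma 9 is a standard argument of differential algebra.

Exponents growing linearly in $k$ are known from upper bounds for projections [Gabrielov et al., 2004] and for sets decided by algebraic computation trees [Gabrielov and Vorobjov, 2017]. Those results require a short description of the set, which Lemma 9 does not supply. The local analysis in Lemma 12 is the usual Morse theory of minimum functions [Jongen and Pallaschke, 1988; Agrachev et al., 1997].

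## Conclusion

For polynomial ODEs and semi-algebraic sets, the $k$-th Betti number of an exit set is at most $(snd)^{O(n(k+1))}$. The exponent has the right order for $k\le(n-3)/2$ and $d\ge n$. The number of components thus has an exponent linear in $n$, as it does for the original set, while the total Betti number can have a quadratic one.

Two questions remain. For fixed $d$ and $s$, the logarithms of our two bounds differ by a factor of order $\log n$. We also do not know whether *closed* exit sets, the case relevant to the Conley index, always have total Betti number $(snd)^{O(n)}$.
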